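\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pos}{\mathrm{Pos}}

\title{Convergence Limits of Probabilistic Concept Learning: Lower Bounds for Independently Updated Literals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic Concept Learning (PCL) is a Tsetlin Machine variant in which each automaton sees only its own literal and the label. Its convergence has been analyzed for a single conjunction. We ask how far convergence can be extended by any learner with finitely many clauses and independently updated literals, given unlimited memory, shared randomness, and independent uniform samples without noise. For classes of unate concepts, we prove that almost sure convergence is possible exactly when the Chow parameters distinguish the members of the class. This admits all linear threshold functions, but already excludes the two-term formulas on four variables. For two fixed unate concepts with equal Chow parameters, the best failure probability of a disjunction of $K$ clauses is $\exp(-\Theta(K))$, however long it is trained. We also characterize almost sure convergence for classes of concepts that satisfy a full-dimensionality condition, which almost all Boolean functions meet. There, the Chow parameters, one positive sample and one negative sample identify the target whenever any such learner can.
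\end{abstract}

\section{Introduction}
Learning a formula in disjunctive normal form (DNF) from examples is a basic problem of concept learning \cite{valiant}. The Tsetlin Machine (TM) \cite{granmo} approaches it with one Tsetlin automaton (TA) for each literal of each clause. Its early convergence proofs treat operators on one bit \cite{zhang} and two bits \cite{xor,andor}. To reach $n$ bits, Belaid et al.\ \cite{pcl} removed the clause value from the feedback, so that literals are updated independently. They showed that one clause of the resulting learner, PCL, converges to any conjunction, and they proposed several clauses with different parameters for DNF formulas. This raises the question of whether some choice of feedback rules makes such a learner converge on DNF formulas.

Their proof uses only the joint frequencies of each literal and the label, which are the Chow parameters of the target \cite{chow}. If each sample revealed a single attribute, as in the model of Ben-David and Dichterman \cite{rfa}, nothing else would be available. In PCL, however, all automata read the same samples. Independently updated automata can therefore store whole samples between them, and much more. The closest impossibility results concern testing with short messages \cite{sp} and reverse hypercontractivity \cite{mos}. Both need a distribution of full support, whereas a noise-free label confines the input to part of the cube. Without full support, H\k{a}z{\l}a, Holenstein and Mossel \cite{hhm} treat distributions with a positive diagonal, or sets with no large low-degree Fourier coefficient, and Friedgut and Regev \cite{fr} prove a removal lemma for two correlated words. Here there are many words, the diagonal need not be positive, and the sets are arbitrary.

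We answer the question in the negative and locate the boundary, always for independent, uniform, noise-free samples. On a class of unate concepts, whatever $K$ clauses can learn with vanishing failure probability, $K$ clauses can also learn from the frequencies alone (Theorem~\ref{th:unate}). If two unate concepts have equal frequencies, the failure probability of a disjunction of $K$ clauses has a floor that is exponential in $K$. Storing $K$ samples attains this floor, up to a factor in the exponent that depends only on the number of relevant variables (Theorem~\ref{th:floor}). Theorem~\ref{th:span} characterizes almost sure convergence for the much larger family of spanning concepts. As an application, disjunctions of two conjunctions on disjoint sets of $a$ and $b$ variables need two clauses if $a\ne b$ and exactly $n$ clauses if $a=b=1$. If $a=b\ge2$, no finite number of clauses converges.

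\section{Tsetlin Machine and PCL}
\paragraph{Structure:} There are $n$ Boolean variables and $K$ clauses. Each clause has a TA for each literal $x_j$ and $\neg x_j$, whose action is \emph{Include} or \emph{Exclude}. The clause is the conjunction of its included literals. An empty clause is true, and a clause containing both $x_j$ and $\neg x_j$ is false.

\paragraph{Classification:} The actions that concern variable $j$ form an element of $\mathcal A=\{\text{Include},\text{Exclude}\}^{2K}$. A \emph{readout} is any fixed map $\rho$ from $\mathcal A^n$ to Boolean functions. PCL uses the \emph{DNF readout}, which is the disjunction of the clauses. The TM uses a vote.

\paragraph{Learning:} The samples $X_1,X_2,\ldots$ are independent and uniform on $\{0,1\}^n$, with labels $y_t=f(X_t)$. We view them as the rows of a matrix, so that variable $j$ owns the column $(X_{t,j})_t$. In a TM, the feedback to a TA depends on clause values. In PCL, a TA moves one state up or down with probabilities given by its literal, the label and a parameter of the clause. With finitely many states such a walk keeps changing its action. We therefore read the convergence theorem of \cite{pcl} with unbounded counters, for which it follows from the drifts computed there and the strong law of large numbers.

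\section{ILL: Independent-Literal Learners}
We keep the independence of PCL and drop its other restrictions.

\begin{defi}[Independent-literal learner]
An ILL has a random seed $R$, independent of the samples. At time $T$, the action vector $\chi_{T,j}\in\mathcal A$ of variable $j$ is an arbitrary measurable function of $R$, the labels $y_1,\ldots,y_T$ and the bits $X_{1,j},\ldots,X_{T,j}$. The hypothesis is $h_T=\rho(\chi_{T,1},\ldots,\chi_{T,n})$. The ILL \emph{converges} on $f$ if, almost surely, all actions are eventually constant and the limiting hypothesis is $f$.
\end{defi}

The rules may vary with the clause, the variable and the time, and may be tailored to the concept class. Memory is unlimited, and the seed supplies initial states and both private and shared coins. Training may not evaluate a clause, so pruning or weighting clauses by their performance lies outside the model. This restriction is the source of our lower bounds. A learner that redraws all actions uniformly after every wrong prediction converges on every two-term DNF with two clauses.

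\begin{defi}[Tables, twins and table rules]
The \emph{table} of variable $j$ under $f$ is
\[
\tau_j(f)=\big(\Pr[f=1],\ \Pr[f=1,\,x_j=1]\big).
\]
Two distinct concepts are \emph{twins} if all their tables agree. A \emph{table rule} for a class $\F$ consists of maps $\sigma_1,\ldots,\sigma_n$ from tables to $\mathcal A$ such that
\[
\rho\big(\sigma_1(\tau_1(f)),\ldots,\sigma_n(\tau_n(f))\big)=f\qquad\text{for all }f\in\F.
\]
\end{defi}

A table carries the same information as the four sample frequencies used in \cite{pcl}, and the $n$ tables together are the Chow parameters. Variable $j$ can round its empirical table to multiples of $2^{-n}$. Almost surely the rounded table is eventually correct, so every table rule gives a convergent ILL.

\begin{example}\label{ex:twins}
Let $n=4$, $f=(x_1\wedge x_2)\vee(x_3\wedge x_4)$ and $g=(x_1\wedge x_3)\vee(x_2\wedge x_4)$. Both have seven positive inputs, and every variable equals $1$ in five of them. Hence they are twins. Yet an ILL can often tell them apart. If every variable copies its bit of the $k$-th positive sample into clause $k$, then the clause accepting $1100$ can appear under $f$ but not under $g$. Equality of the tables alone therefore gives no lower bound.
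\end{example}

\section{ILL Convergence proof for unate concepts}
A concept is \emph{unate} if it is nondecreasing or nonincreasing in each variable. We show that each column can be steered to some fixed action vector by a change of its law whose cost does not grow with time. The steering may freely force zeros, but it may only slightly favor ones. For a unate target, this allows all columns to be steered at once. Biasing bits in sequence goes back to Santha and Vazirani \cite{sv}, and bounding a change of measure through a controlled process on the cube appears in \cite{eww}. Our potential is the logarithmic barrier familiar from optimization.

Fix integers $d,r\ge1$ and a number $0<\alpha\le1/2$, and put
\[
\gamma=\frac{\alpha}{d},\qquad L=\frac{r\ln(4d)}{4\gamma^2},\qquad
\beta(d,\alpha,r)=\frac14\exp\Big(-\frac{r\,d^4\ln(4d)}{\alpha^3}\Big).
\]
We write $D$ for relative entropy, and $D(a\|b)$ for that of two Bernoulli laws.

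\begin{defi}[Steerable set]
Let $p_1,\ldots,p_T\in[0,1/2]$. A \emph{steering} assigns to each binary word $w$ of length $t-1<T$ a number $q(w)\in[0,p_t+\gamma]$, with $q(w)=0$ if $p_t=0$. It generates a word $U\in\{0,1\}^T$ in which the prefix $w$ is followed by $1$ with probability $q(w)$. Its \emph{cost} is $\E\sum_t(q(U_{<t})-p_t)^2$. A set $B\subseteq\{0,1\}^T$ is \emph{steerable} for $(p_t)$ if some steering of cost at most $L$ has $\Pr[U\notin B]\le1/(2d)$.
\end{defi}

\begin{lemma}\label{lem:steer}
If at most $r$ sets cover $\{0,1\}^T$, then one of them is steerable.
\end{lemma}
\begin{proof}
Color each word $u$ of length $T$ by the index $\chi(u)\in[r]$ of a set containing it, and let $\theta=1/(4d)$. We attach a probability vector $\lambda(w)$ on $[r]$ to every word of length at most $T$, working backwards from
\[
\lambda_c(u)=(1-\theta)\,\mathbf 1[\chi(u)=c]+\theta/r .
\]
For $w$ of length $t-1$, set
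\[
\lambda_c(w)=(1-\pi)\lambda_c(w0)+\pi\lambda_c(w1),\qquad
q_c(w)=\frac{\pi\lambda_c(w1)}{\lambda_c(w)},
\]
where $\pi=\pi(w)$ is the largest number in $[0,p_t]$ for which $q_c(w)\le p_t+\gamma$ for all $c$. All entries of $\lambda$ are at least $\theta/r$. So $q_c(w)$ is continuous in $\pi$ and vanishes at $\pi=0$, and this largest number exists.

Generate $U$ with next-bit probabilities $\pi(w)$, and then draw a color $C$ from $\lambda(U)$. Then $\Pr[C\ne\chi(U)]\le\theta$. Given the prefix $w$, the law of $C$ is $\lambda(w)$. By Bayes' rule, given $C=c$ the word $U$ is generated by $q_c$, which is a steering.

To bound the costs, let $\Psi(w)=\sum_c\ln\lambda_c(w)$. Its expected decrease at $w$ is
\begin{align*}
\Delta(w)&=\Psi(w)-(1-\pi)\Psi(w0)-\pi\Psi(w1)\\
&=\sum_cD(\pi\|q_c(w))\ \ge\ 2\sum_c(q_c(w)-\pi)^2,
\end{align*}
by Pinsker's inequality. The expected cost of the step is
\[
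\kappa(w)=\sum_c\lambda_c(w)(q_c(w)-p_t)^2 .
\]

\paragraph{Case 1: $\pi=p_t$.} Then $\kappa(w)\le\Delta(w)/2\le\Delta(w)/(8\gamma^2)$, since $\gamma\le1/2$.

\paragraph{Case 2: $\pi<p_t$.} By maximality, some $q_c(w)$ equals $p_t+\gamma$, so $\Delta(w)\ge2\gamma^2$. All differences $|q_c(w)-p_t|$ are at most $1/2$. Hence $\kappa(w)\le1/4\le\Delta(w)/(8\gamma^2)$.

\medskip
The potential always lies between $r\ln(\theta/r)$ and $r\ln(1/r)$. Summing over $t$, the cost of $q_C$ has expectation at most $r\ln(1/\theta)/(8\gamma^2)=L/2$. Therefore
\[
\frac{\mathrm{cost}(q_c)}{L}+2d\,\Pr[\chi(U)\ne c\mid C=c]
\]
has average at most $1$ under the law of $C$. Any $c$ for which it is at most $1$ indexes a steerable set.
\end{proof}

A \emph{down-set} is a subset of $\{0,1\}^d$ closed under changing ones to zeros.

\begin{lemma}\label{lem:box}
Consider a random $T\times d$ binary matrix with independent rows. Suppose that the support of each row is a down-set whose points all have probability at least $\alpha$, and that entry $(t,j)$ has mean $p_{t,j}\le1/2$. If each $B_j$ is steerable for $(p_{t,j})_t$, then
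\[
\Pr[\text{column }j\text{ lies in }B_j\text{ for all }j]\ \ge\ \beta(d,\alpha,r).
\]
\end{lemma}
\begin{proof}
First take one row, with law $P$ and mean vector $p$. Let $0\le q_j\le p_j+\gamma$, with $q_j=0$ if $p_j=0$. Draw a point from $P$ and modify it in two steps.
\begin{itemize}
\item If it is $0$, replace it by the $j$-th unit vector with probability $(q_j-p_j)^+/P(0)$. These probabilities sum to at most $d\gamma/\alpha=1$.
\item For each $j$ with $q_j<p_j$, erase a one in position $j$ with probability $1-q_j/p_j$.
\end{itemize}
The resulting law $P_q$ has mean vector $q$. It stays inside the support of $P$, because that down-set contains the $j$-th unit vector whenever $p_j>0$. The point changes with probability at most $v=\sum_j|q_j-p_j|$, so the positive and negative parts of $P_q-P$ each have mass at most $v$. Thus
\begin{equation}\label{eq:row}
D(P_q\|P)\le\sum_{a:\,P(a)>0}\frac{(P_q(a)-P(a))^2}{P(a)}\le\frac{2v^2}{\alpha}\le\frac{2d}{\alpha}\sum_j(q_j-p_j)^2 .
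\end{equation}

Now choose a steering for each $B_j$ and generate a matrix row by row. At each time use the modified row law, where $q_j$ is the value of the $j$-th steering on the past of column $j$. Call the law of this matrix $\nu$, and the original law $\mu$. Given the whole past, the next bit of column $j$ has mean $q_j$, which depends only on the past of that column. Each column therefore has exactly the law generated by its steering.

Let $B$ be the event in the statement. The union bound gives $\nu(B)\ge1/2$. The chain rule and (\ref{eq:row}) give $D(\nu\|\mu)\le2d^2L/\alpha$. By data processing,
\[
\nu(B)\ln\frac1{\mu(B)}\le D(\nu\|\mu)+\ln2 .
\]
Hence $\mu(B)\ge\frac14\exp(-4d^2L/\alpha)=\beta(d,\alpha,r)$.
\end{proof}

Steerability refers only to the law of a single column. The same sets $B_j$ therefore work for every joint law to which Lemma~\ref{lem:box} applies.

\paragraph{Recoding:} Let $f$ be unate. Put $s_j=1$ if $\Pr[f=1,x_j=1]<\frac12\Pr[f=1]$, and $s_j=0$ otherwise. Then $f$ is nondecreasing in $x_j\oplus s_j$. Replace $X_{t,j}$ by $X_{t,j}\oplus s_j\oplus y_t$. Given the labels, the recoded rows are independent, and each is uniform on a nonempty down-set. In particular, their means $p_{t,j}$ are at most $1/2$. Both the recoding of column $j$ and its means are determined by $\tau_j(f)$ and the labels. Also, $f$ depends on $x_j$ exactly when $\Pr[f=1,x_j=1]\ne\frac12\Pr[f=1]$. So unate twins have the same relevant variables.

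\begin{theorem}\label{th:unate}
Let $\F$ be a class of unate concepts on $n$ variables. For every $K$ and every readout, the following are equivalent.
\begin{itemize}
\item[(a)] Some ILL converges on every $f\in\F$.
\item[(b)] For every $\delta>0$, some ILL has, at some time $T$, $\Pr_f[h_T\ne f]\le\delta$ for all $f\in\F$.
\item[(c)] There is a table rule for $\F$.
\end{itemize}
If $\F$ contains twins, these statements fail for every $K$ and every readout. Otherwise they hold for the DNF readout and some finite $K$.
\end{theorem}
\begin{proof}
We have seen that (c) implies (a), and (a) implies (b) because $\F$ is finite.

Assume (b). Use the lemmas with $d=n$, $\alpha=2^{-n}$ and $r=4^K$, and take $\delta<\beta/|\F|$. Group the concepts by the value $m=\Pr[f=1]$. Within one group, $\omega=(R,y_1,\ldots,y_T)$ has the same law for every target. By averaging, there is a value $\omega_m$, with a label sequence of positive probability, such that
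\begin{equation}\label{eq:small}
\Pr\nolimits_f[h_T\ne f\mid\omega_m]<\beta\qquad\text{for every $f$ in the group.}
\end{equation}

Let $\tau$ be a table of variable $j$ that occurs in $\F$, with first entry $m$. Together with $\omega_m$, it determines the recoding and the means of column $j$. The action vector $\chi_{T,j}$ then colors the recoded columns with $r$ colors. By Lemma~\ref{lem:steer}, some color class is steerable. Define $\sigma_j(\tau)$ to be that color.

Take any $f\in\F$, in the group of $m$. By Lemma~\ref{lem:box}, given $\omega_m$, the action vectors equal $\sigma_1(\tau_1(f)),\ldots,\sigma_n(\tau_n(f))$ with probability at least $\beta$. By (\ref{eq:small}), their readout must be $f$. This proves (c).

A table rule gives the same hypothesis for two twins, so it cannot be right on both. If $\F$ has no twins, use one clause for each pair $(f,z)$ with $f\in\F$ and $f(z)=1$. In this clause, variable $j$ includes its literal that is true at $z$. It also includes the opposite literal unless its table is $\tau_j(f)$. The clauses without a contradiction are exactly those of the target, and their disjunction is the target.
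\end{proof}

By Chow's theorem \cite{chow}, a linear threshold function has no twin. Threshold functions are unate, so convergence extends from conjunctions to all of them, although the construction above uses very many clauses. It does not extend to the two concepts of Example~\ref{ex:twins}. For the readout of PCL we can also find the rate at which extra clauses reduce the failure probability.

\begin{theorem}\label{th:floor}
Let $f$ and $g$ be unate twins with $d$ relevant variables, and let $f(z)\ne g(z)$. Every ILL with $K$ clauses and the DNF readout satisfies, at every time $T$,
\[
\Pr\nolimits_f[h_T(z)\ne f(z)]+\Pr\nolimits_g[h_T(z)\ne g(z)]\ \ge\ \tfrac14\exp\big(-(K+1)\,8^dd^4\ln(4d)\big).
\]
Conversely, one such ILL has
\[
\limsup_{T\to\infty}\Pr\nolimits_f[h_T\ne f]\le2^d\exp(-K/2^d)
\]
for every unate $f$ with $d$ relevant variables.
\end{theorem}
\begin{proof}
By symmetry, assume $f(z)=1$, and number the relevant variables $1,\ldots,d$. Condition on the seed, the labels and the irrelevant columns, which have the same joint law under $f$ and $g$. It suffices to prove the bound under this conditioning. Recode the relevant columns, and use the lemmas with $\alpha=2^{-d}$ and $r=K+1$. The claimed bound is then $\beta$, and the same sets are steerable under $f$ and under $g$.

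Let $B_{k,j}$ be the set of values of column $j$ for which every literal of variable $j$ included in clause $k$ is true at $z$. Discard the clauses that an irrelevant variable already makes false at $z$. A remaining clause $k$ is true at $z$ exactly when column $j$ lies in $B_{k,j}$ for all $j\le d$.

\paragraph{Case 1: for some $k$, all the sets $B_{k,j}$ are steerable.} Lemma~\ref{lem:box}, applied under $g$, gives $h_T(z)=1$ with probability at least $\beta$.

\paragraph{Case 2: every $k$ has an index $j(k)$ with $B_{k,j(k)}$ not steerable.} Let $B_j$ be the complement of $\bigcup_{k:\,j(k)=j}B_{k,j}$. Together with the sets in this union, it forms a cover by at most $K+1$ sets. By Lemma~\ref{lem:steer}, $B_j$ is steerable. If column $j$ lies in $B_j$ for all $j$, then every clause is false at $z$. Lemma~\ref{lem:box}, applied under $f$, gives $h_T(z)=0$ with probability at least $\beta$.

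\medskip
For the converse, clause $k$ includes all literals until the $k$-th positive sample arrives. Afterwards, variable $j$ includes its literal that is true on this sample if its rounded table shows that it is relevant, and includes nothing otherwise. Once the rounded tables are correct and $K$ positive samples have arrived, the hypothesis is wrong only if those samples miss a positive pattern of the relevant variables. This has probability at most $2^d(1-2^{-d})^K$. If $f\equiv0$, the hypothesis is always correct.
\end{proof}

Thus, \textbf{for fixed unate twins and the DNF readout, failure probability $\delta\to0$ takes $\Theta(\log(1/\delta))$ clauses, whatever the memory and the training time.}

\section{ILL Convergence proof for spanning concepts}
Outside the unate family, twins can sometimes be told apart with certainty. For example, one sample distinguishes a parity from its negation. We show that, under a mild geometric condition, stored samples are the only additional resource.

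\begin{defi}[Spanning concept]
A nonempty set $S\subseteq\{0,1\}^n$ is \emph{spanning} if the dimension of its real affine hull equals the number of coordinates that are not constant on $S$. A concept $f$ is \emph{spanning} if each of $f^{-1}(0)$ and $f^{-1}(1)$ is spanning or empty.
\end{defi}

\begin{example}
A set is spanning if it contains an edge of the cube in every nonconstant direction. This covers all unate concepts. It also covers a uniformly random Boolean function with probability at least $1-2n(3/4)^{2^{n-1}}$. Parities of three or more variables are spanning too, since the coordinates are pairwise independent given the label. The concept ``exactly one of $x_1,x_2,x_3$'' is not spanning.
\end{example}

Let $M$ be a law on binary matrices with $n$ infinite columns, and let $\chi=(\chi_1,\ldots,\chi_n)$ be measurable colorings $\{0,1\}^{\mathbb N}\to[r]$, one for each column. Write $\Pos(M,\chi)\subseteq[r]^n$ for the set of color vectors that have positive probability.

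\begin{lemma}\label{lem:move}
Let $M$ and $M'$ have independent rows. Suppose that each row has the same support under both, and that each column other than $j$ has the same law under both. Let $\mu_i$ be the law of column $i$ under $M$. Define $\chi'_j(u)$ as the least $c$ such that
\[
\mu_j(\chi_j=c\mid u_1,\ldots,u_m)\ge1/r\quad\text{for infinitely many }m,
\]
or as $1$ if a prefix of $u$ has $\mu_j$-probability zero. Put $\chi'_i=\chi_i$ for $i\ne j$. Then $\Pos(M',\chi')\subseteq\Pos(M,\chi)$.
\end{lemma}
\begin{proof}
The coloring $\chi'_j$ is well defined by the pigeonhole principle, and it is measurable. Let $c\in\Pos(M',\chi')$. By L\'evy's zero-one law, there is a matrix with color vector $c$ under $\chi'$, and with all rows in their supports, such that for every $i\ne j$,
\[
\mu_i(\chi_i\ne c_i\mid\text{the first $m$ bits of its column }i)\longrightarrow0 .
\]
Choose $m$ such that these probabilities sum to less than $1/r$, while the inequality defining $\chi'_j$ holds for $c_j$. Under $M$, the first $m$ rows of this matrix occur with positive probability. Since rows are independent, the law of column $i$ given these rows is $\mu_i$ conditioned on its own prefix. By the union bound, the color vector under $\chi$ is then $c$ with positive probability.
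\end{proof}

\begin{theorem}\label{th:span}
Let $\F$ be a class of spanning concepts on $n$ variables. Some ILL with finitely many clauses converges on every $f\in\F$ if and only if no two twins in $\F$ have both a common positive input and a common negative input. The condition is necessary for every readout, and sufficient for the DNF readout.
\end{theorem}
\begin{proof}
For sufficiency, use one clause for each tuple $(f,a_0,a_1,z)$ with $f\in\F$, $f(a_0)=0$ and $f(a_1)=f(z)=1$, omitting $a_0$ if $f\equiv1$. Variable $j$ includes its literal that is true at $z$. It also includes the opposite literal, unless its rounded table is $\tau_j(f)$ and its bits of the first negative and first positive samples agree with $a_0$ and $a_1$. Suppose a clause has no contradiction in the limit. Then its $f$ has the tables of the target and agrees with the target on those samples, so $f$ is the target. Every positive input of the target has such a clause.

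For necessity, suppose that an ILL converges on twins $f$ and $g$ with a common negative input $a_0$ and a common positive input $a_1$. The seed and the infinite label sequence have the same law under both. Fix values of them for which convergence has conditional probability one under both targets, and replace $X_t$ by $X_t\oplus a_{y_t}$.

The rows are now independent. Row $t$ has a law $P_{y_t}$ under $f$ and $Q_{y_t}$ under $g$. For $b\in\{0,1\}$, the laws $P_b$ and $Q_b$ are uniform on sets of equal size containing $0$, and they have the same mean vector $p_b$. Both supports span the space
\[
V_b=\{v\in\mathbb R^n: v_j=0\text{ whenever }p_{b,j}=0\}.
\]
For $0<s\le1$, let $\mathbf P^s$ and $\mathbf Q^s$ be the matrix laws obtained by independently keeping each row with probability $s$ and otherwise replacing it by $0$. Let $\chi_j$ be the limiting action vector of variable $j$, with a default value where no limit exists. It has $r=4^K$ colors. Since $f\ne g$, the sets $\Pos(\mathbf P^1,\chi)$ and $\Pos(\mathbf Q^1,\chi)$ are disjoint. We derive a contradiction in two steps.

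\paragraph{Step 1: making the rows sparse.} We claim that for every $\varepsilon\in(0,1)$ there are measurable $r$-colorings $\chi^\varepsilon$ for which $\Pos(\mathbf P^\varepsilon,\chi^\varepsilon)$ and $\Pos(\mathbf Q^\varepsilon,\chi^\varepsilon)$ are still disjoint.

The relative interior of the convex hull of a finite set consists of the means of the laws supported on exactly that set. So for $s\in[\varepsilon,1]$, the point $sp_b$ is interior, in $V_b$, to the hulls of both supports. By compactness, there are $1=s_0>s_1>\dots>s_\ell=\varepsilon$ with the following property. For each $i<\ell$ and each $b$, every vector whose $j$-th coordinate is $s_ip_{b,j}$ or $s_{i+1}p_{b,j}$, for all $j$, is interior to both hulls.

We can therefore pass from $\mathbf P^{s_i}$ to $\mathbf P^{s_{i+1}}$ in $n$ moves, each of which changes the law of only one column and keeps the rows independent with the same supports. The same holds for $\mathbf Q$. Apply Lemma~\ref{lem:move} at every move. The new coloring of a column depends only on its previous coloring and its previous law, and these agree in the two chains. Both chains thus end with the same colorings $\chi^\varepsilon$. Their sets of color vectors can only shrink, which proves the claim.

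\paragraph{Step 2: sparse rows cannot be distinguished.} Let $N$ be a common multiple of the two support sizes. Write $P_b$ and $Q_b$ as uniform draws from lists of $N$ points. In either list, exactly $Np_{b,j}$ points have a one in position $j$.

The product Ramsey theorem \cite[Section 5.1]{grs}, applied $n$ times, gives an integer $H>N$ with the following property. Suppose that, for each $j$, the pairs $(U_0,U_1)$ of subsets of $[H]$ with $|U_b|=Np_{b,j}$ are colored with $r$ colors. Then there are $N$-element sets $I_0,I_1\subseteq[H]$ such that each of the $n$ colorings is constant on the pairs with $U_0\subseteq I_0$ and $U_1\subseteq I_1$. The number $H$ does not depend on the colorings, so we may take $\varepsilon=N/H$ in Step 1.

Let $Z_1,Z_2,\ldots$ be independent and uniform on $[H]$. For a pair $I=(I_0,I_1)$ of $N$-element sets, define a matrix $Y^I$ as follows. Its row $t$ is the $k$-th point of the list for $P_{y_t}$ if $Z_t$ is the $k$-th element of $I_{y_t}$, and is $0$ if $Z_t\notin I_{y_t}$. Define $W^I$ likewise from the lists for $Q$. For fixed $I$, these matrices have laws $\mathbf P^\varepsilon$ and $\mathbf Q^\varepsilon$. Column $j$ of either has the form
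\[
\big(\mathbf 1[Z_t\in U_{y_t}]\big)_{t\ge1}\qquad\text{with }U_b\subseteq I_b,\quad|U_b|=Np_{b,j}.
\]
Given $Z$, color every pair $(U_0,U_1)$ of subsets of $[H]$ of these sizes by applying $\chi^\varepsilon_j$ to the displayed sequence. By the choice of $H$, for some $I$ the matrices $Y^I$ and $W^I$ have the same color vector $c$. There are finitely many pairs $(I,c)$, so one fixed pair works with positive probability. Its $c$ lies in both $\Pos(\mathbf P^\varepsilon,\chi^\varepsilon)$ and $\Pos(\mathbf Q^\varepsilon,\chi^\varepsilon)$, which contradicts Step 1.
\end{proof}

\section{Evaluation on Two Conjunctions}
Theorem~\ref{th:unate} preserves the number of clauses, so it also gives exact clause counts. We work them out for the first step beyond a single conjunction. For $a,b\ge1$ with $a+b\le n$, let $\F_{a,b}$ consist of the disjunctions of two conjunctions of $a$ and $b$ literals on disjoint sets of variables.

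\begin{corollary}
With the DNF readout, the least number of clauses of an ILL that converges on all of $\F_{a,b}$ is $2$ if $a\ne b$, and $n$ if $a=b=1$. If $a=b\ge2$, no finite number suffices, with any readout.
\end{corollary}
\begin{proof}
These concepts are unate, so it suffices to consider table rules. The correlation $\E[f(x)(2x_j-1)]$ is determined by $\tau_j(f)$. Its absolute value is $2^{-a}(1-2^{-b})$ in the first conjunction, $2^{-b}(1-2^{-a})$ in the second, and $0$ elsewhere. Its sign is the sign of the literal.

\paragraph{Case 1: $a\ne b$.} The three values differ, so each relevant variable can put its literal into the right one of two clauses. One clause cannot represent the target.

\paragraph{Case 2: $a=b\ge2$.} Exchanging one literal of the first conjunction with one of the second produces a twin.

\paragraph{Case 3: $a=b=1$.} For the upper bound, give clause $j$ to variable $j$, which includes its literal if it is relevant and both literals otherwise.

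For the lower bound, use the targets $x_i\vee x_j$. Under these, the actions of a variable depend only on whether it is relevant. For each $i$, with indices modulo $n$, pick a clause that accepts the $i$-th unit vector under the target $x_i\vee x_{i+1}$. In this clause, variable $i+1$ allows the value $0$ when relevant, and each variable outside the pair allows $0$ when irrelevant. Variable $i$ forbids $0$ when relevant, since the zero vector is negative.

Suppose that the same clause is picked for $i\ne i'$. Then $i\ne i'+1$ and $i'\ne i+1$, so the two pairs are disjoint. Every variable lies outside one of them, and hence allows $0$ when irrelevant. Under the target $x_{i+1}\vee x_{i'+1}$, the clause then accepts the zero vector, which is an error. So the $n$ clauses are distinct.
\end{proof}

\section{Conclusion}
For unate classes under uniform noise-free sampling, the frequency tables behind the analysis of PCL mark the exact limit of convergence with independently updated literals. Convergence extends to all linear threshold functions. It does not extend to two conjunctions of equal length at least two, for any feedback rule, memory size or finite number of clauses. For spanning concepts, almost sure convergence can also exploit one sample of each label, and nothing further.

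Three questions remain open. We do not know whether Theorem~\ref{th:span} holds without the spanning assumption, or whether it holds when almost sure convergence is weakened to a failure probability that tends to zero. We also do not know whether the rate in Theorem~\ref{th:floor} persists for voting readouts.

\end{document}
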